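# How Wide Must a Factorization Be for Semi-Random Matrix Sensing?

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-random matrix sensing, a rank-$r$ matrix $X^*\in\mathbb R^{d\times d}$ is observed through $n$ linear measurements. A hidden set of $m$ sensing matrices satisfies the Restricted Isometry Property (RIP), and an adversary supplies the others. The extra measurements are correct, but they can create bad local minima in the usual factorized objective. Gao and Cheng [GC23] avoid this by working with full matrices and reweighting the input at every step.

We ask whether a fixed factorized objective can withstand the adversary, and how many columns its factors need. At the Gaussian scale $\|A_i\|_2=O(\sqrt d)$, the answer is
$$\Theta\Big(\min\big\{d,\ \sqrt{dr\log(n/m)}\big\}\Big).$$
At this width, an $\ell_p$ loss with $p\approx\log(n/m)$, plus a penalty on all but $r$ columns, recovers $X^*$ exactly at every second-order critical point. Below this width, up to a constant factor, the adversary defeats every objective in a broad class of smooth convex losses and monotone spectral regularizers. For least squares the threshold is instead $\Theta(\min\{d,\sqrt{dr\,n/m}\})$. Changing the loss therefore improves the dependence on the number of adversarial measurements exponentially.

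## 1 Introduction

Matrix sensing asks for a matrix $X^*\in\mathbb R^{d\times d}$ of rank at most $r$, given sensing matrices $A_1,\dots,A_n$ and the numbers $b_i=\langle A_i,X^*\rangle$. Write $\mathcal A[X]=(\langle A_i,X\rangle)_{i\le n}$. A popular method is local search on
$$\min_{U,V\in\mathbb R^{d\times k}}\ \|\mathcal A[UV^\top]-b\|_2^2,\tag{1}$$
often with a regularizer. We call $k$ the **width**. Under a sufficiently strong RIP, width $r$ already gives a landscape with no bad local minima [BNS16, GJZ17].

Gao and Cheng [GC23] introduced a **semi-random** version in which only $m$ unknown "good" matrices satisfy RIP. The other $n-m$ are arbitrary, subject to the same bound on the spectral norm. This bound is harmless, since matrices that violate it can be discarded. Objective (1) can now have bad local minima. Their algorithm therefore maintains a full $d\times d$ iterate and calls a weight oracle before each gradient step.

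This leaves open whether the factorized approach must be abandoned. One could change the loss, add a regularizer, or widen the factors. None of these requires inspecting the sensing matrices.

> *What is the smallest width at which some fixed factorized objective has no bad local minima, whatever the adversary adds?*

The existing landscape theorems give no nontrivial answer. Some need a moderate restricted condition number, which the adversary can raise to order $dn/m$ by repeating one rank-one matrix. Others need a generic perturbation and width about $\sqrt{2n}$, which exceeds $d$ once $n\ge d^2$.

### 1.1 Our Contributions

- **A fixed objective with no bad local minima.** For polynomially many measurements, it has $\widetilde O(d^{3/2}r^{1/2})$ variables. It uses no weight oracle, no perturbation, and no estimate of $\|X^*\|_F$. The guarantee holds under the weighted RIP condition of [GC23] and is stable under noise.
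- **A matching lower bound.** The bound holds for all *standard objectives* (Definition 2.2), and it matches the logarithmic factor. The class includes least squares, $\ell_p$ ($2\le p<\infty$), pseudo-Huber and softmax losses. Each may be combined with weight decay, balancing, or any continuous monotone penalty on the singular values, convex or not.
- **The price of least squares.** We determine its threshold separately. If $n\ge md/r$, it needs width $\Omega(d)$ with every such regularizer.
- **Linear convergence.** With one more factor of $\sqrt{\log(n/m)}$ in the width, a simple local search converges linearly from every starting point.

We first state the result at the Gaussian scale. A **planted instance** consists of a matrix $X^*$ of rank at most $r$ and $n$ sensing matrices with $\|A_i\|_2\le4\sqrt d$, of which some $m$ satisfy RIP at rank $O(r)$ (Definition 2.1). An objective is **benign** if, on every planted instance, all its local minima satisfy $UV^\top=X^*$.

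**Theorem 1.1 (Width Threshold).** *There are absolute constants $c,C>0$ such that the following holds whenever $Cdr\le m\le e^{cd}$ and $n\ge24m$. The least width $k\ge r$ of a benign standard objective is*
$$\Theta\Big(\min\big\{d,\sqrt{dr\log(n/m)}\big\}\Big).$$
*Among standard objectives with the least-squares loss, it is $\Theta\big(\min\{d,\sqrt{dr\,n/m}\}\big)$.*

The good matrices in our lower bound are Gaussian except in one direction. If they are required to be exactly Gaussian, we prove the lower bounds with a loss of a factor $\sqrt{\log m}$. Theorems 3.1 and 3.2 give the general statements.

### 1.2 Overview of Our Techniques

The adversary cannot decrease the norm of the residual. It can, however, add positive curvature in the directions that would otherwise lead away from a wrong point. We limit this ability in two ways.

First, the gradient of an $\ell_p$ loss is a reweighted least-squares gradient, and its weights sum to at most $(n/m)^{2/p}$. For $p\approx\log(n/m)$, the adversary's total weight is bounded.

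Second, a new rank-one component can be introduced through any combination of the $k$ columns. A matrix of bounded spectral norm cannot obstruct many orthogonal combinations at once, which gains a factor $k$. Most columns are short compared with the total size of the factors, which gains another. The two gains overcome the adversary once $k^2\gtrsim dr\log(n/m)$.

For exact recovery, we leave $r$ columns unpenalized and square the weight decay on the rest. The effective regularization then shrinks with the error. Second-order criticality forces the unpenalized columns to carry the best rank-$r$ approximation of $UV^\top$, so RIP at rank $O(r)$ suffices although $k\gg r$.

For the lower bound, we apply the proximal map of the given regularizer to a flat rank-$k$ decoy orthogonal to $X^*$. We then add measurements that give the loss the gradient and curvature needed to make this proximal point a local minimum. A loss that grows slowly can be overwhelmed by many small residuals, while a loss that grows quickly has high curvature somewhere. A differential inequality shows that every loss pays at least $\log(n/m)$.

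### 1.3 Related Work

**Semi-random recovery:** Cheng and Ge [CG18] repair the landscape of matrix completion by reweighting the input once. Kelner et al. [KLL+23] use adaptive weights for sparse recovery, and [GC23] extends their method to matrix sensing. We take the model and the weighted RIP condition from [GC23].

**Overparameterization under RIP:** For restricted condition number $\chi$, Zhang [Zha22] shows that width above $(\chi-1)^2r/4$ removes spurious points. McRae and Zhang [MZ26] give a sharp extension to weight decay. The flat orthogonal decoy comes from their counterexamples. Our construction must also retain a given set of good matrices, respect the norm bound, and handle arbitrary losses and regularizers. McRae relaxes upper isometry for positive semidefinite measurements [McR25], or requires it only on the tangent space at $X^*$ [McR26]. Our adversary can violate both hypotheses.

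**Burer–Monteiro factorization:** Dimension counting gives width about $\sqrt{2n}$ for generic or perturbed problems [BVB16, BBJN18]. Mei et al. [MMMO17] average the second-order condition over columns to obtain an $O(1/k)$ optimality gap for Max-Cut-type programs. Lemma 4.1 uses the same averaging principle.

**Other losses and penalties:** Ma et al. [MCLS24] show, under RIP of the whole operator, that higher-order losses strengthen negative curvature far from $X^*$. They suggest combining such losses with overparameterization. Our penalty is a factorized, squared form of the truncated nuclear norm [HZY+13].

## 2 Preliminaries

### 2.1 Notations

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Euclidean norm of a vector is $|\cdot|$. The vector $\sigma(X)$ lists the first $k$ singular values of $X$ in nonincreasing order, padded with zeros.

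For $p\ge2$ and $u\in\mathbb R^n$, let
$$\|u\|_{p,m}=\Big(\frac1m\sum_{i=1}^n|u_i|^p\Big)^{1/p},\qquad h(u)=\tfrac12\|u\|_{p,m}^2 .$$
The function $h$ is $C^1$, and it is $C^2$ away from $0$. For $u\ne0$, put $w_i=\frac1m(|u_i|/\|u\|_{p,m})^{p-2}$. Differentiation and Hölder's inequality give
$$\nabla h(u)_i=w_iu_i,\qquad\nabla^2h(u)\preceq(p-1)\operatorname{diag}(w),\qquad\sum_iw_iv_i^2\le\|v\|_{p,m}^2.\tag{2}$$
In particular $\sum_iw_i\le(n/m)^{2/p}$. Integrating along a segment gives, for all $u,v$,
$$h(u+v)\le h(u)+\langle\nabla h(u),v\rangle+\tfrac{p-1}2\|v\|_{p,m}^2.\tag{3}$$

A point is **second-order critical** if the gradient vanishes and, when the objective is $C^2$ nearby, the Hessian is positive semidefinite. Every local minimum of a $C^1$ objective has this property.

### 2.2 Definitions

**Definition 2.1 (wRIP and Planted Instances).** The operator $\mathcal A$ satisfies **$(s,L,\rho)$-wRIP with spread $m$** if $\|A_i\|_2\le\rho$ for all $i$, and some probability vector $w^*$ with entries at most $1/m$ satisfies
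$$L^{-1}\|X\|_F^2\le\sum_iw_i^*\langle A_i,X\rangle^2\le L\|X\|_F^2\qquad\text{whenever }\operatorname{rank}X\le s .$$
In a **planted instance**, $b=\mathcal A[X^*]$ with $\operatorname{rank}X^*\le r$, and this condition holds with $w^*$ uniform on $m$ indices, $L=2$, $\rho=4\sqrt d$ and $s=25600r$.

Spread $1$ is the wRIP condition of [GC23].

**Definition 2.2 (Standard Objective).** A **standard objective of width $k$** has the form
$$F(U,V)=\ell(\mathcal A[UV^\top]-b)+R(U,V),\qquad U,V\in\mathbb R^{d\times k},$$
subject to two conditions.

1. *Loss:* $\ell(u)=\Phi(\sum_i\psi(u_i))$ is convex. Here $\psi$ is even, convex and $C^2$, with $\psi(0)=0$. The function $\Phi$ is increasing on $[0,\infty)$, and is $C^2$ with $\Phi'>0$ on $(0,\infty)$.
2. *Regularizer:* for each $X$ of rank at most $k$, the minimum of $R(U,V)$ subject to $UV^\top=X$ is attained and equals $\bar R(\sigma(X))$. The function $\bar R$ is finite, lower semicontinuous, and nondecreasing in the coordinatewise order.

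The functions $\Phi,\psi,R$ may depend arbitrarily on $d,r,m,n,k$, but not on $\mathcal A$ or $b$.

## 3 The Width Threshold

Let $k=r+q$. Split $U=[U_0\ U_1]$ and $V=[V_0\ V_1]$ into their first $r$ and last $q$ columns. Our objective is
$$f(U,V)=\frac12\big\|\mathcal A[UV^\top]-b\big\|_{p,m}^2+\frac{\lambda^2}2N^2,\qquad N=\frac{\|U_1\|_F^2+\|V_1\|_F^2}2 .\tag{4}$$
We fix the parameters
$$\lambda=\frac1{40\sqrt{Lr}},\qquad\Gamma=(p-1)\Big(\frac nm\Big)^{2/p}\rho^2,\qquad\kappa=1+\frac{\Gamma}{\lambda^2}.$$

Call $(U,V)$ **sorted** if $U_0V_0^\top$ is a best rank-$r$ approximation of $UV^\top$ in Frobenius norm. Every pair satisfies
$$N\ge\|U_1V_1^\top\|_*\ge\sum_{j>r}\sigma_j(UV^\top).$$
Equality holds for the **SVD factorization**, whose $j$th columns are the $j$th singular vectors scaled by $\sqrt{\sigma_j}$. Passing to this factorization therefore sorts a pair without increasing $f$. It also shows that (4) is a standard objective.

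**Theorem 3.1 (Landscape under wRIP).** *Let $\mathcal A$ satisfy $(s,L,\rho)$-wRIP with spread $m$, for an integer $s\ge6400L^2r$. Let $b=\mathcal A[X^*]+\xi$ with $\operatorname{rank}X^*\le r$, and put $\eta=\|\xi\|_{p,m}$. Suppose $q\ge\min\{\sqrt{2\kappa},\,2d+1\}$.*

1. *Every second-order critical point of $f$ satisfies $\|UV^\top-X^*\|_F\le62\sqrt L\,\eta$.*
2. *At every sorted pair with $\tau:=\sqrt{2f}>30\eta$, either $\|\nabla f\|_F\ge\sqrt{\lambda\tau^3/2}$ or $\lambda_{\min}(\nabla^2f)\le-\lambda\tau$.*

For $p=2+\ln(n/m)$, width $r+O(\rho\sqrt{Lr\log(en/m)})$ suffices, and $\eta\le e\|\xi\|_\infty$. If $m$ is unknown, one can use $m=1$.

**Theorem 3.2 (Lower Bound).** *There are absolute constants $c,C>0$ such that the following holds for $Cdr\le m\le e^{cd}$ and $n\ge24m$. Let $F$ be a standard objective of width $k$. Put $\Lambda_0=\ln(n/m)$; if $\psi(t)=|t|^p$ with $p\ge2$, one may instead put $\Lambda_0=p(n/m)^{2/p}$. Suppose*
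$$r\le k\le c\min\big\{d,\sqrt n,\sqrt{dr\Lambda_0}\big\}.$$
*Then, on some planted instance with $X^*=\operatorname{diag}(I_r,0)$, the objective $F$ has a local minimum with $\langle UV^\top,X^*\rangle=0$. In particular, its relative error is at least $1$.*

*If the condition on $k$ holds with $\Lambda_0/\ln m$ in place of $\Lambda_0$, then $m$ independent standard Gaussian matrices can be extended to such an instance with probability $1-O(1/m)$.*

*Proof of Theorem 1.1.* Apply Theorem 3.1 with $\xi=0$. The choice $p=2+\ln(n/m)$ gives $\kappa=O(dr\log(n/m))$, and $p=2$ gives $\kappa=O(dr\,n/m)$. Since $r\le\min\{d,\sqrt{dr}\}$, both upper bounds follow. Theorem 3.2 gives both lower bounds. Its $\sqrt n$ term is inactive because $dr\ln(n/m)\le2dr\,n/m\le n$. ∎

The rest of the analysis is organized as follows.

- Section 4 proves Theorem 3.1 from three lemmas and gives the local search algorithm.
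- Section 5 proves Theorem 3.2 from a deterministic construction and a one-dimensional estimate on the loss.

## 4 A Benign Objective

This section assumes the hypotheses of Theorem 3.1. At a pair $(U,V)$, write
$$X=UV^\top,\quad X_0=U_0V_0^\top,\quad Z=U_1V_1^\top,\quad u=\mathcal A[X]-b,\quad G=\sum_i\nabla h(u)_iA_i .$$
Thus $G$ is the gradient of the loss with respect to $X$, and $\tau^2=\|u\|_{p,m}^2+\lambda^2N^2$. The next three lemmas are proved in Appendix A. Only the first uses the width.

**Lemma 4.1 (Negative Curvature).** *If $u\ne0$, then $\lambda_{\min}(\nabla^2f)\le-\|G\|_2+2\lambda^2N$.*

**Lemma 4.2 (Sorting).** *Every second-order critical point of $f$ is sorted.*

**Lemma 4.3 (Shrinking the Tail).** *Every sorted pair satisfies $\|X-X^*\|_F\le2\sqrt L(\tau+\eta)$. If also $\tau\ge30\eta$ and $\|G\|_2\le3\lambda\tau$, then*
$$\langle G,Z\rangle+\lambda^2N^2\ge\tau^2/2 .$$

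*Proof of Theorem 3.1.* Consider a sorted pair with $\tau>30\eta$. If $\|G\|_2>3\lambda\tau$, then $u\neq0$. Lemma 4.1 and $\lambda N\le\tau$ give $\lambda_{\min}(\nabla^2f)\le-\lambda\tau$.

Otherwise, differentiate $f$ in the direction $([0\ U_1],[0\ V_1])$. By Lemma 4.3 the derivative is $2\langle G,Z\rangle+2\lambda^2N^2\ge\tau^2$. The direction has norm $\sqrt{2N}\le\sqrt{2\tau/\lambda}$. This proves part 2.

A second-order critical point is sorted by Lemma 4.2, so part 2 forces $\tau\le30\eta$. Lemma 4.3 now gives part 1. ∎

The two cases of this proof suggest two local moves.

**Algorithm 1: WideLocalSearch$(U,V,T)$**

1. Replace $(U,V)$ by the SVD factorization of $UV^\top$.
2. Repeat $T$ times:
   - Compute $G$ and $\tau$.
   - If $\|G\|_2\le3\lambda\tau$, multiply $U_1$ and $V_1$ by $\sqrt{1-1/(2\kappa)}$.
   - Otherwise, take unit vectors $x,y$ with $x^\top Gy=\|G\|_2$. Let $J=\lceil q/2\rceil$. Draw $a\in\mathbb R^q$ with independent uniform $\pm J^{-1/2}$ entries in its last $J$ coordinates and zeros elsewhere. With $t=\sqrt{\tau/(2\kappa\lambda)}$, set $U_1\leftarrow U_1+txa^\top$ and $V_1\leftarrow V_1-tya^\top$.
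   - Replace $(U,V)$ by the SVD factorization of $UV^\top$.
3. Return $X_{\rm out}=UV^\top$.

**Theorem 4.4 (Linear Convergence).** *Suppose $\xi=0$ and $q\ge\min\{4\sqrt{p\kappa},\,2d+1\}$. From any starting pair with objective value $f_0$, Algorithm 1 satisfies*
$$\mathbb E\|X_{\rm out}-X^*\|_F^2\le8Lf_0\,e^{-T/(4\kappa)} .$$

The proof is in Appendix A. On planted instances, $p=2+\ln(n/m)$ gives width $O(\sqrt{dr}\log(en/m))$. The error bound then halves every $O(dr\log(en/m))$ iterations.

## 5 An Adversary for Every Standard Objective

Fix a standard objective and a residual level $\beta>0$. The following quantity measures how much curvature the adversary can obtain relative to the pull toward $X^*$.

**Definition 5.1 (Stiffness).** If $\psi'(\beta)>0$, let
$$\Lambda=\max_{0\le t\le\beta}\ \frac{\beta^2\psi''(t)}{\frac mn\beta\psi'(\beta)+t\psi'(t)} .$$
If $\psi'(\beta)=0$, let $\Lambda=\infty$.

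**Lemma 5.2 (Every Loss Is Stiff).** *We always have $\Lambda\ge\ln(1+n/m)$. For $\psi(t)=|t|^p$, we have $\Lambda\ge\frac{p-1}2(n/m)^{2/p}$.*

*Proof.* Assume $\delta:=\frac mn\psi'(\beta)>0$. For $0\le t\le\beta$, the definition gives
$$\frac{\psi''(t)}{\delta+\psi'(t)}\le\frac\Lambda\beta .$$
Integrate over $[0,\beta]$ and use $\psi'(0)=0$. For the second claim, take $t=\beta(m/n)^{1/p}$. ∎

**Lemma 5.3 (Planting a Local Minimum).** *Let $X^*=\operatorname{diag}(I_r,0)$, and suppose*
$$r\le k\le d-r,\qquad n\ge\max\{24m,16k^2\},\qquad\beta\le\frac{\rho r}{40},\qquad k\le\frac{\rho r\sqrt\Lambda}{320\beta}.$$
*There is a matrix $\hat X$ with $\langle\hat X,X^*\rangle=0$ and $\|\hat X\|_F^2\le r$ that has the following property. Let $A_1,\dots,A_m$ be any matrices with*
$$\|A_i\|_2\le\rho,\qquad|\langle A_i,\hat X-X^*\rangle|\le\beta .$$
*Then one can add $n-m$ matrices of spectral norm at most $\rho$ so that, with $b=\mathcal A[X^*]$, the objective $F$ has a local minimum with $UV^\top=\hat X$.*

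The proof is in Appendix B. The matrix $\hat X$ is chosen before the good matrices, so we can draw them at random.

*Proof of Theorem 3.2.* We use the standard sub-Gaussian RIP bound ([CP11, Theorem 2.3] with Bernstein's inequality). Suppose $A_1,\dots,A_m$ are i.i.d. and satisfy
$$\mathbb E\langle A_i,X\rangle^2=\|X\|_F^2,\qquad\mathbb Ee^{\langle A_i,X\rangle}\le e^{\|X\|_F^2/2}\qquad\text{for all }X.$$
If $m\ge C_0ds$, then with probability at least $1-C_0e^{-m/C_0}$, the average of $\langle A_i,X\rangle^2$ lies in $[\frac12\|X\|_F^2,\frac32\|X\|_F^2]$ for all $X$ of rank at most $s$. Here $C_0$ is absolute.

Take $\rho=4\sqrt d$ and $\beta=\sqrt{2r}$. For small $c$, the condition $Cdr\le e^{cd}$ forces $d$ to be large. By Lemma 5.2, all hypotheses of Lemma 5.3 hold. Let $H=\hat X-X^*$ and $\bar H=H/\|H\|_F$, and note that $\|H\|_F^2\le2r$.

Draw independent standard Gaussian matrices $Q_i$ and uniform signs $\varepsilon_i$, and set
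$$A_i=Q_i+(\varepsilon_i-\langle Q_i,\bar H\rangle)\bar H .$$
The RIP bound applies to these matrices, and $|\langle A_i,H\rangle|=\|H\|_F\le\beta$. Except with probability $3me^{-d/8}$, every $i$ has $\|Q_i\|_2\le3\sqrt d$ and $|\langle Q_i,\bar H\rangle|\le\sqrt d/2$, hence $\|A_i\|_2\le\rho$. Suitable good matrices therefore exist, and Lemma 5.3 completes the instance.

For exactly Gaussian matrices, use $\beta=\sqrt{8r\ln m}$ and $A_i=Q_i$. We still have $\beta\le\rho r/40$, since $\ln m\le cd$. Each $|\langle A_i,H\rangle|$ exceeds $\beta$ with probability at most $2m^{-2}$. A union bound finishes the proof. ∎

## 6 Conclusion and Future Work

A fixed factorized objective can withstand a semi-random adversary. The width it needs is $\sqrt{dr\log(n/m)}$, up to constants and truncation at $d$. A logarithmic-order $\ell_p$ loss attains this width, while least squares pays polynomially in $n/m$.

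Our lower bound does not cover nonsmooth or nonconvex losses, or objectives built by preprocessing the sensing matrices. It remains open how far polynomial-time preprocessing can reduce the width. For exactly Gaussian good matrices, our bounds also leave a gap of $\sqrt{\log m}$.

## A Omitted Proofs from Section 4

Let $W=\binom{U_1}{V_1}\in\mathbb R^{2d\times q}$, so that $\|W\|_F^2=2N$.

**Proof of Lemma 4.1.** Choose unit vectors $x,y$ with $x^\top Gy=\|G\|_2$, and put
$$g_0=\binom{x}{-y},\qquad g_i=\binom{-A_iy}{A_i^\top x}\quad(1\le i\le n).$$
Then $|g_0|^2=2$ and $|g_i|^2\le2\rho^2$. For a unit vector $a\in\mathbb R^q$, replace $W$ by $W+tg_0a^\top$. The residual and the tail size become
$$u(t)=u+tv-t^2v',\qquad N(t)=N+t\langle g_0,Wa\rangle+t^2,\tag{5}$$
where $v_i=\langle g_i,Wa\rangle$ and $v_i'=x^\top A_iy$. Note that $\langle\nabla h(u),v'\rangle=\|G\|_2$.

By (2), the second derivative of $f$ at $t=0$ is at most
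$$-2\|G\|_2+2\lambda^2N+a^\top W^\top MWa,\qquad M=(p-1)\sum_{i=1}^nw_ig_ig_i^\top+\lambda^2g_0g_0^\top .$$
Here $M\succeq0$ and $\operatorname{tr}M\le2\Gamma+2\lambda^2=2\kappa\lambda^2$. Let $a$ be a bottom eigenvector of $W^\top MW$. Then
$$q\sqrt{a^\top W^\top MWa}\le\|M^{1/2}W\|_*\le\|M^{1/2}\|_F\|W\|_F\le\sqrt{4\kappa\lambda^2N}.$$
If $q^2\ge2\kappa$, this gives $a^\top W^\top MWa\le2\lambda^2N$. If $q>2d$, then $W$ has a kernel and this term is zero. In both cases the second derivative is at most $-2\|G\|_2+4\lambda^2N$. Divide by $\|g_0a^\top\|_F^2=2$. ∎

**Proof of Lemma 4.2.** If $N=0$, then $X=X_0$ and the pair is sorted. Assume $\mu:=\lambda^2N>0$. The first-order conditions are
$$GV_0=0,\quad G^\top U_0=0,\quad GV_1=-\mu U_1,\quad G^\top U_1=-\mu V_1 .$$
They force $G\ne0$, so $u\ne0$ and $f$ is $C^2$ nearby. They also give $\mu U_0^\top U_1=-U_0^\top GV_1=0$, and likewise $V_0^\top V_1=0$. Thus $X_0$ and $Z$ have orthogonal row spaces and orthogonal column spaces. It remains to prove $\sigma_r(X_0)\ge\|Z\|_2$.

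Let $\nu=\|W\|_2^2>0$, and choose a unit vector $a$ with $|Wa|^2=\nu$. For all unit $x,y$,
$$2\nu\ge|U_1^\top x+V_1^\top y|^2\ge4x^\top Zy,$$
so $\nu\ge2\|Z\|_2$.

For $\alpha,\alpha'\in\mathbb R^r$, set
$$\Omega=\begin{pmatrix}0&\alpha a^\top\\-a\alpha'^\top&0\end{pmatrix}.$$
The curve $(Ue^{t\Omega},Ve^{-t\Omega^\top})$ keeps $X$ fixed. Up to $O(t^3)$, its last $q$ columns are
$$U_1+tU_0\alpha a^\top-\tfrac{t^2}2\langle\alpha,\alpha'\rangle U_1aa^\top,\qquad V_1+tV_0\alpha'a^\top-\tfrac{t^2}2\langle\alpha,\alpha'\rangle V_1aa^\top .$$
Along this curve $N'(0)=0$, and the second derivative of $f$ is $\mu N''(0)$. Second-order criticality gives
$$N''(0)=|U_0\alpha|^2+|V_0\alpha'|^2-\nu\langle\alpha,\alpha'\rangle\ge0.\tag{6}$$

If $U_0\alpha=0$ for some $\alpha\ne0$, a small positive multiple $\alpha'$ of $\alpha$ violates (6). Hence $U_0$, and similarly $V_0$, has rank $r$. Write the $r$th left and right singular vectors of $X_0$ as $U_0\alpha$ and $V_0\alpha'$. The equation $X_0V_0\alpha'=\sigma_r(X_0)U_0\alpha$ gives $V_0^\top V_0\alpha'=\sigma_r(X_0)\alpha$. Therefore $\langle\alpha,\alpha'\rangle=1/\sigma_r(X_0)$. Now (6) yields $\sigma_r(X_0)\ge\nu/2\ge\|Z\|_2$. ∎

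**Proof of Lemma 4.3.** Let $\Delta=X-X^*$ and $E=X_0-X^*$. Since the pair is sorted, $\|Z\|_F\le\|\Delta\|_F$, and so $\|E\|_F\le2\|\Delta\|_F$. As $\operatorname{rank}E\le2r$,
$$\|E\|_*\le3\sqrt r\|\Delta\|_F,\qquad\|\Delta\|_*\le3\sqrt r\|\Delta\|_F+N.\tag{7}$$

We use the usual shelling argument, as in [GC23, Lemma C.1]. Split the SVD of $\Delta$ into consecutive blocks $\Delta_1,\Delta_2,\dots$ of $s$ terms. Then $\|\Delta_{j+1}\|_F\le\|\Delta_j\|_*/\sqrt s$, so $\sum_{j\ge2}\|\Delta_j\|_F\le\|\Delta\|_*/\sqrt s$. Applying wRIP to each block and using the triangle inequality gives
$$\|\Delta\|_F\le\sqrt L\Big(\sum_iw_i^*\langle A_i,\Delta\rangle^2\Big)^{1/2}+\frac{2L}{\sqrt s}\|\Delta\|_* .$$
By Jensen's inequality and $w_i^*\le1/m$, the square root of the sum is at most $\|\mathcal A[\Delta]\|_{p,m}\le\|u\|_{p,m}+\eta$. Also $2L/\sqrt s\le1/(40\sqrt r)=\sqrt L\lambda$. With (7), we obtain
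$$\tfrac{37}{40}\|\Delta\|_F\le\sqrt L\big(\|u\|_{p,m}+\lambda N+\eta\big)\le\sqrt L(\sqrt2\,\tau+\eta).$$
This proves the first claim. By (7), it also gives $\|E\|_*\le0.15(\tau+\eta)/\lambda$.

Hölder's inequality gives $\langle G,\Delta\rangle=\langle\nabla h(u),u+\xi\rangle\ge\|u\|_{p,m}^2-\tau\eta$. Since $Z=\Delta-E$,
$$\langle G,Z\rangle+\lambda^2N^2\ge\tau^2-\tau\eta-\|G\|_2\|E\|_*\ge\tau(0.55\tau-1.45\eta)\ge\tau^2/2 .\qquad∎$$

**Proof of Theorem 4.4.** We show that each iteration multiplies $f$ by at most $1-1/(4\kappa)$ in conditional expectation. Refactoring never increases $f$, so it suffices to analyze the two moves.

*Shrinking move.* Let $\theta=1/(2\kappa)$. Both $Z$ and $N$ are multiplied by $1-\theta$. Since $|\langle A_i,Z\rangle|\le\rho N$, inequality (3) and Lemma 4.3 give
$$f_{\rm new}\le f-\theta\big(\langle G,Z\rangle+\lambda^2N^2\big)+\frac{\theta^2}2(\Gamma+\lambda^2)N^2\le f-\frac{\tau^2}{8\kappa}.$$

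*Random move.* The columns of $W$ are orthogonal and have nonincreasing lengths. Each of the last $J$ has squared length at most $4N/q$, and they all vanish if $q>2d$. Under either condition on $q$, every fixed vector $g$ therefore satisfies
$$\mathbb E\langle g,Wa\rangle=0,\qquad\mathbb E\langle g,Wa\rangle^2\le\frac{N|g|^2}{2p\kappa}.$$
Use the notation of (5). Khintchine's inequality states that $(\mathbb E|v_i|^p)^{2/p}\le(p-1)\mathbb Ev_i^2$. With Jensen's inequality, it gives $\mathbb E\|v\|_{p,m}^2\le\Gamma N/(p\kappa)$. Also $(p-1)\|v'\|_{p,m}^2\le\Gamma$. Hence (3) and (5) yield
$$\mathbb Eh(u(t))\le h(u)-t^2\|G\|_2+\frac{t^2\Gamma N}\kappa+t^4\Gamma,\qquad\mathbb EN(t)^2\le(N+t^2)^2+\frac{t^2N}{p\kappa}.$$
Combining these bounds,
$$\mathbb Ef_{\rm new}\le f-t^2(\|G\|_2-2\lambda^2N)+\kappa\lambda^2t^4\le f-\lambda\tau t^2+\kappa\lambda^2t^4=f-\frac{\tau^2}{4\kappa}.$$

Since $\tau^2=2f$, the contraction follows in both cases. The output is sorted, so Lemma 4.3 gives $\|X_{\rm out}-X^*\|_F^2\le8Lf$. ∎

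## B Omitted Proofs from Section 5

**Proof of Lemma 5.3.** If $\psi'(\beta)=0$, then $\psi$ vanishes on $[-\beta,\beta]$. Take $\hat X=0$ and add only zero matrices. Both the loss and $\bar R$ are then minimized at $\hat X$.

Assume from now on that $\psi'(\beta)>0$. Let $t_0$ attain the maximum in Definition 5.1. By Lemma 5.2, $\psi''(t_0)>0$.

**Step 1: the wrong point.** Let $D=k+r\le2k$, and let $\Pi$ set all entries outside the top-left $D\times D$ block to zero. Let $n'$ be the largest multiple of $2D^2$ that is at most $n/2$. Since $n\ge4D^2$, we have $n'\ge n/4$. Define
$$\varphi=\Phi'\big(11m\psi(\beta)+n'\psi(t_0)\big),\qquad Y=10m\psi'(\beta)+n'\psi'(t_0),$$
$$S=12m\beta\psi'(\beta)+n't_0\psi'(t_0),\qquad K=\frac{2k\varphi S}{r^2},\qquad z=\frac rk .$$
These numbers are positive, and $S\le1.2\beta Y$.

Over nonnegative nonincreasing $\sigma\in\mathbb R^k$, minimize
$$\Psi(\sigma)=\bar R(\sigma)+K\sum_{j=1}^k\big(\tfrac12\sigma_j^2-z\sigma_j\big).$$
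Truncating the coordinates at $z$ does not increase $\Psi$. By lower semicontinuity, there is a minimizer $\hat\sigma\in[0,z]^k$. Put
$$\hat X=\operatorname{diag}(0_r,\hat\sigma,0),\qquad P=\operatorname{diag}(0_r,I_k,0),\qquad H=\hat X-X^* .$$
Then $\langle\hat X,X^*\rangle=0$, $\|\hat X\|_F^2\le r$, $\|H\|_F^2\le2r$ and $\|H\|_*\le2r$. None of these choices depends on $A_1,\dots,A_m$.

Let $X=\hat X+\Delta$ have rank at most $k$, and put $\zeta=\langle X^*,\Delta\rangle/r$. The matrix $\Pi X$ has rank at most $k$, and $\sigma(\Pi X)\le\sigma(X)$. The matrices $P\pm X^*$ are supported on the block and have spectral norm $1$, so
$$\langle P,X\rangle+r|\zeta|\le\|\Pi X\|_* .$$
Consequently,
$$\bar R(\sigma(X))+\tfrac K2\|\Pi X\|_F^2-Kz\langle P,X\rangle-Kzr|\zeta|\ \ge\ \Psi(\sigma(\Pi X))\ \ge\ \Psi(\hat\sigma).$$
Expanding around $\hat X$ gives
$$\bar R(\sigma(X))-\bar R(\hat\sigma)\ge-K\langle\hat X-zP,\Delta\rangle-\tfrac K2\|\Pi\Delta\|_F^2+Kzr|\zeta|.\tag{8}$$
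We will make the loss cancel the first two terms on the right.

**Step 2: the added matrices.** At $\hat X$, a sensing matrix $A$ has residual $\langle A,H\rangle$. For a matrix $M$ and a number $y$, define
$$M^{[y]}=M+\frac{\langle M,H\rangle-y}r\,X^* .$$
This matrix has residual $y$, and $\|M^{[y]}\|_2\le3\|M\|_2+|y|/r$.

Choose an orthogonal basis $O_1,\dots,O_{D^2}$ of the matrices supported on the block, with $\|O_j\|_2\le1$ and $\|O_j\|_F^2=D/2$. For example, index the block by $\mathbb Z_D$. For each $a,a'\in\mathbb Z_D$, place $\cos(2\pi a'x/D-\pi/4)$ in position $(x,x+a)$ for every $x\in\mathbb Z_D$. The claimed properties follow from orthogonality of the discrete Hartley basis.

For $i\le m$, let $\hat u_i=\langle A_i,H\rangle\in[-\beta,\beta]$. Set
$$B=\frac1Y\Big(\frac K\varphi(\hat X-zP)-\sum_{i\le m}\psi'(\hat u_i)A_i\Big).$$
The adversary adds four groups of matrices:

1. For each $i\le m$, the matrix $0^{[y_i]}$, where $y_i\in[0,\beta]$ solves $\psi(y_i)=\psi(\beta)-\psi(\hat u_i)$.
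2. $10m$ copies of $B^{[\beta]}$.
3. For each $j\le D^2$, exactly $n'/(2D^2)$ copies of the pair $(B\pm\frac\rho8O_j)^{[t_0]}$.
4. Enough zero matrices to bring the total to $n$.

This is possible because $12m+n'\le n$. Moreover,
$$\|B\|_2\le\frac{2S/r+m\psi'(\beta)\rho}Y\le\frac{2.4\beta}r+\frac\rho{10}\le0.16\rho .$$
Every added matrix therefore has spectral norm at most $3(0.16+0.125)\rho+\rho/40<\rho$.

**Step 3: the gradient.** Let $\mathcal L(X)=\ell(\mathcal A[X-X^*])$ and $\hat u=\mathcal A[H]\in\mathbb R^n$. The first group ensures that
$$\sum_i\psi(\hat u_i)=11m\psi(\beta)+n'\psi(t_0).$$
Thus $\nabla\mathcal L(\hat X)=\varphi\sum_i\psi'(\hat u_i)A_i$. In this sum the $O_j$ cancel in pairs, and $B$ appears with total coefficient $\varphi Y$. So for some scalar $\gamma$,
$$\nabla\mathcal L(\hat X)=K(\hat X-zP)-K\gamma X^*.\tag{9}$$
Taking the inner product with $H$ gives
$$\gamma r=\frac\varphi K\sum_i\hat u_i\psi'(\hat u_i)+\sum_j\hat\sigma_j(z-\hat\sigma_j).$$
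The first term lies between $0$ and $\varphi S/K=rz/2$. The second lies between $0$ and $kz^2/4=rz/4$. Therefore
$$0\le\gamma\le3z/4.\tag{10}$$

**Step 4: the curvature.** Write $\mathcal A[\Delta]=v+v'$. Here $v$ has equal entries on each pair in the third group, while $v'$ has opposite entries on each pair and vanishes elsewhere. On the pairs, the entries of $v'$ are $\pm\frac\rho8\langle O_j,\Delta+\zeta H\rangle$. Hence
$$|v'|^2=\frac{n'\rho^2}{128D}\|\Pi\Delta+\zeta H\|_F^2\ge\frac{n'\rho^2}{256k}\|\Pi\Delta+\zeta H\|_F^2 .$$

The function $t\mapsto\ell(\hat u+v+tv')$ is even, because $\ell$ is invariant under swapping the entries of each pair. Since $\sum_i\psi'(\hat u_i)v_i'=0$, the Hessian of $\ell$ at $\hat u$ in the direction $v'$ equals $\varphi\psi''(t_0)|v'|^2$. The Hessian is continuous near $\hat u$. For all sufficiently small $\Delta$, Taylor's theorem and then convexity give
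$$\begin{aligned}\ell(\hat u+v+v')&\ge\ell(\hat u+v)+\tfrac14\varphi\psi''(t_0)|v'|^2\\&\ge\ell(\hat u)+\langle\nabla\ell(\hat u),v+v'\rangle+\tfrac14\varphi\psi''(t_0)|v'|^2 .\end{aligned}$$

Because $n'\ge n/4$, the choice of $t_0$ gives $S/n'\le48\beta^2\psi''(t_0)/\Lambda$. The assumed bound on $k$ now implies
$$\frac{\varphi\psi''(t_0)n'\rho^2}{1024k}\ge K\cdot\frac{\rho^2r^2\Lambda}{98304\,k^2\beta^2}\ge K .$$
Also $\|\Pi\Delta+\zeta H\|_F^2\ge\frac12\|\Pi\Delta\|_F^2-2r\zeta^2$. Together with (9), these bounds show that for small $\Delta$,
$$\mathcal L(\hat X+\Delta)-\mathcal L(\hat X)\ge K\langle\hat X-zP,\Delta\rangle-K\gamma r\zeta+\tfrac K2\|\Pi\Delta\|_F^2-2Kr\zeta^2.\tag{11}$$

**Step 5: local minimality.** Add (8) and (11), and use (10). For every $X$ of rank at most $k$ that is sufficiently close to $\hat X$,
$$\mathcal L(X)+\bar R(\sigma(X))-\mathcal L(\hat X)-\bar R(\hat\sigma)\ge Kr|\zeta|\Big(\frac z4-2|\zeta|\Big)\ge0 .$$
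Choose a factorization $\hat X=\hat U\hat V^\top$ with $R(\hat U,\hat V)=\bar R(\hat\sigma)$. Every nearby pair $(U,V)$ satisfies
$$F(U,V)\ge\mathcal L(UV^\top)+\bar R(\sigma(UV^\top))\ge F(\hat U,\hat V).$$
Thus $(\hat U,\hat V)$ is a local minimum of $F$. ∎
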